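# An Optimal Sauer Lemma for List Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Meng, Moran and Shaeiri determined the largest size of a class $\mathcal H\subseteq[k]^n$ of $\ell$-DS dimension $d$. Applied to list predictors, their inequality counts the labelings that the predictors accept. This number can be exponential in $n$ even when $d=0$.

We prove a stronger inequality under the same hypothesis, which counts the predictors themselves. Consider a sequence of predictors inside $\mathcal H$, with lists of size at least $b$, each accepting a labeling that its predecessors reject. We show that its length is at most $\sum_{i\le d}\binom ni(k-\ell)^i(\ell-b+1)^{n-i}$, and that this is attained for all $b\le\ell<k$ and $d\le n$. The case $b=1$ is their theorem, and at $b=\ell$ the exponential factor disappears. The inequality follows from a matching theorem, which also gives a sharp Sauer inequality for every product measure and contains Pabbaraju's density theorem.

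As applications, we determine the largest growth function of a list class asymptotically, and the worst-case sample complexity of list uniform convergence up to absolute constants.

## 1 Introduction

The Sauer–Shelah–Perles Lemma [VC71, Sau72, She72] turns a bound on the VC dimension into a polynomial bound on the number of behaviors of a binary class. Polynomial growth is what makes the lemma useful in learning theory. We look for the sharp form of this principle for predictors that output a list of labels.

**Single-label classes.** Let $[k]=\{0,\dots,k-1\}$. A *line* of a set $P\subseteq[k]^S$ in direction $i$ is a maximal nonempty subset of $P$ whose points agree outside coordinate $i$. A nonempty $P$ is an *$(\ell+1)$-pseudo-cube* if all its lines have at least $\ell+1$ points. Projections of pseudo-cubes are pseudo-cubes. Also, every $(\ell+1)$-pseudo-cube has a point whose coordinates are all at least $\ell$: take a point of largest coordinate sum.

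A set $S$ of coordinates is *$\ell$-shattered* by a nonempty $\mathcal H\subseteq[k]^n$ if $S=\emptyset$ or the projection $\mathcal H|_S$ contains an $(\ell+1)$-pseudo-cube. The *$\ell$-DS dimension* is the largest size of such a set. It was introduced for $\ell=1$ in [DS14], and it characterizes multiclass and list learnability [BCDMY22, CP23].

Hanneke, Meng, Moran and Shaeiri [HMMS26] proved that a class of $\ell$-DS dimension $d$ satisfies
$$|\mathcal H|\le\sum_{i=0}^d\binom ni(k-\ell)^i\,\ell^{\,n-i}.\tag{1}$$
Equality holds for
$$\mathcal E=\{y\in[k]^n:\ y_i\ge\ell\text{ for at most }d\text{ coordinates }i\}.$$
Building on their proof, Pabbaraju [Pab26] showed that
$$\sum_{e\text{ a line of }\mathcal H}(|e|-\ell)_+\le d\,|\mathcal H|,\tag{2}$$
and deduced the optimal sample complexity of realizable multiclass and list learning.

### Beyond Single Labels

A *list predictor* on $n$ points is a tuple $c=(c(1),\dots,c(n))$ of nonempty subsets of $[k]$. We identify it with the box $c(1)\times\dots\times c(n)$ of labelings that it accepts. Following [HMW24, HMMS26], the $\ell$-DS dimension of a class of list predictors is that of the union of its boxes. There are two direct ways to apply (1) to such a class.

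**Example 1.** One can count accepted labelings. Consider the predictors
$$c_z(i)=\{0,\dots,\ell-2\}\cup\{z_i\},$$
where $z\in\mathcal E$ has all coordinates at least $\ell-1$. Their union is $\mathcal E$, so (1) counts the accepted labelings exactly. Yet there are only $\sum_{i\le d}\binom ni(k-\ell)^i$ predictors. As a count of predictors, (1) loses a factor of at least $\ell^{n-d}$.

**Example 2.** When all lists have size $\ell$, one can treat each list as a single label. Two different lists together contain at least $\ell+1$ labels, so the union of a $2$-pseudo-cube of lists is an $(\ell+1)$-pseudo-cube. Hence (1) bounds the number of predictors by
$$\sum_{i\le d}\binom ni\left(\binom k\ell-1\right)^i.$$
This is polynomial in $n$, but for fixed $\ell$ it grows like $k^{\ell d}$, whereas the class in Example 1 grows like $k^d$.

Dependence on $\binom k\ell$ cannot be avoided if every predictor is counted, as the class of all predictors on $d$ points shows. We prove that both losses disappear when a predictor is counted only if it accepts something new. This restricted count still bounds the number of loss vectors on any sample, which is the quantity needed for learning.

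## 2 The Inequality

**Irredundant sequences.** A sequence of boxes $c_1,\dots,c_m$ is *irredundant* if $c_t\not\subseteq c_1\cup\dots\cup c_{t-1}$ for every $t$. For single points, this just says that they are distinct.

> **Theorem 2.1 (A Sauer inequality for list predictors).** Let $1\le b\le\ell\le k$, and let $\mathcal H\subseteq[k]^n$ have $\ell$-DS dimension $d$. If $c_1,\dots,c_m\subseteq\mathcal H$ is irredundant and $|c_t(i)|\ge b$ for all $t$ and $i$, then
> $$m\le\sum_{i=0}^d\binom ni(k-\ell)^i(\ell-b+1)^{n-i}.$$

Taking $b=1$ and listing the points of $\mathcal H$ gives (1). For general $b$, greedy selection shows that every class of dimension $d$ with lists of size at least $b$ has a subclass of at most this size that accepts the same labelings.

The bound is attained for all parameters. For each $z\in\mathcal E$ with all $z_i\ge b-1$, let $c_z(i)=\{0,\dots,b-2\}\cup\{z_i\}$. These boxes lie in $\mathcal E$, and $z$ belongs to $c_z$ and to no other. Their number is the right-hand side.

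We derive Theorem 2.1 from a statement that allows lists of arbitrary sizes. Call $z\in[k]^n$ *admissible* for $\mathcal H$ if, for every $j\ge1$, the set $\{i:z_i\ge j\}$ is $j$-shattered by $\mathcal H$.

> **Theorem 2.2 (Matching theorem).** For every nonempty $\mathcal H\subseteq[k]^n$ there is a set $Z$ of exactly $|\mathcal H|$ admissible vectors with the following property. For every irredundant sequence $c_1,\dots,c_m\subseteq\mathcal H$ there are distinct $z^1,\dots,z^m\in Z$ such that
> $$|c_t(i)|-1\le z^t_i\le\max c_t(i)\qquad\text{for all }t,i.$$

The lower bounds on $z_i^t$ give Theorem 2.1 and also (2). The upper bounds strengthen (1) for single-label classes.

**Corollary 2.3 (Product measures).** Let $\mathcal H\subseteq[k]^n$ have $\ell$-DS dimension $d$, and let $\mu=\mu_1\times\dots\times\mu_n$ be a probability measure on $[k]^n$. Put $p_i=1-\max_{|A|=\ell}\mu_i(A)$, and let $R$ contain each coordinate $i$ independently with probability $p_i$. Then
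$$\mu(\mathcal H)\le\Pr[R\text{ is $\ell$-shattered by }\mathcal H]\le\Pr[|R|\le d].$$

The uniform measure gives (1), with an intermediate bound in the style of Pajor [Paj85]. For every $\mu$, equality holds for $\mathcal E$ once the labels in each coordinate are sorted by decreasing mass.

**Organization.** Section 2.1 proves these statements, and Section 2.2 discusses related methods and open problems. Section 3 treats learning and uses only Theorem 2.1 and (2). The appendix extends Theorem 2.1 to pairs of boxes.

### 2.1 Proof

We follow the linear-algebraic strategy of [HMMS26], in dual form. The main change is in the independent set. Each box is represented by one function, whose support is the whole box but whose low-order moments vanish.

**The Vector Space.** Let $V$ be the space of real functions on $[k]^n$ that vanish outside $\mathcal H$. Let $N_0=1$ and $N_s(y)=y(y-1)\cdots(y-s+1)$. The polynomials $N_0,\dots,N_{k-1}$ form a basis of the functions on $[k]$. Their products therefore form a basis of the functions on any $[k]^S$. Define the *moments* of $f\in V$ by
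$$\hat f(z)=\sum_{y\in[k]^n}f(y)\prod_{i=1}^nN_{z_i}(y_i),\qquad z\in[k]^n.$$
A nonzero $f$ has a nonzero moment. We also use the following consequence of Lagrange interpolation.

$(\ast)$ A nonzero function on $[k]$ that is orthogonal to all polynomials of degree less than $j$ has at least $j+1$ nonzero values.

Indeed, on a support of size at most $j$, some such polynomial is nonzero at exactly one point.

**The Admissible Moments.** The next lemma refines the spanning argument of [HMMS26] by recording which sets are shattered.

**Lemma 2.4.** Every nonzero $f\in V$ has $\hat f(z)\ne0$ for some admissible $z$.

*Proof.* Let $r_j(z)=|\{i:z_i\ge j\}|$. Among all $z$ with $\hat f(z)\neq0$, choose one for which $(r_1(z),\dots,r_{k-1}(z))$ is lexicographically least. Fix $j\ge1$ such that $S=\{i:z_i\ge j\}$ is nonempty. For $u\in[k]^S$ define
$$g(u)=\sum_{y:\ y|_S=u}f(y)\prod_{i\notin S}N_{z_i}(y_i).$$
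The support $P$ of $g$ lies in $\mathcal H|_S$. For every $z'$ that agrees with $z$ outside $S$,
$$\sum_ug(u)\prod_{i\in S}N_{z'_i}(u_i)=\hat f(z').\tag{3}$$
Taking $z'=z$ shows that $P\ne\emptyset$.

Suppose that such a $z'$ has $z'_i<j$ for some $i\in S$. All coordinates of $z$ in $S$ are at least $j$. Hence $r_h(z')\le r_h(z)$ for all $h\le j$, with strict inequality for $h=j$. By the choice of $z$, we get $\hat f(z')=0$.

Now fix $i\in S$ and $s<j$, and consider the function
$$u'\mapsto\sum_{u_i\in[k]}g(u',u_i)N_s(u_i)$$
on $[k]^{S\setminus\{i\}}$. By (3) it is orthogonal to a basis, so it is zero. Thus, along every line in direction $i$, the function $g$ is orthogonal to all polynomials of degree less than $j$. By $(\ast)$, every line of $P$ has at least $j+1$ points. So $S$ is $j$-shattered. ∎

By the lemma, the functionals $f\mapsto\hat f(z)$ with $z$ admissible span the dual of $V$. Choose a basis among them, and let $Z$ be its index set. Then $|Z|=|\mathcal H|$, and the map $f\mapsto\hat f|_Z$ is injective on $V$.

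**The Independent Set.** For a nonempty $A\subseteq[k]$, let $v_A$ be the vector of divided-difference weights:
$$v_A(y)=\prod_{u\in A\setminus\{y\}}\frac1{y-u}\quad(y\in A),\qquad v_A(y)=0\quad(y\notin A).$$
By Lagrange's formula, $\langle v_A,p\rangle$ is the coefficient of $x^{|A|-1}$ in the polynomial of degree less than $|A|$ that agrees with $p$ on $A$. It vanishes if $\deg p<|A|-1$. It also vanishes for $p=N_s$ with $s>\max A$, since then $N_s$ is zero on $A$. Therefore
$$\langle v_A,N_s\rangle\ne0\quad\Longrightarrow\quad|A|-1\le s\le\max A.\tag{4}$$

Given an irredundant sequence $c_1,\dots,c_m\subseteq\mathcal H$, put
$$f_t(y)=\prod_{i=1}^nv_{c_t(i)}(y_i).$$
The support of $f_t$ is exactly $c_t$, so $f_t\in V$. These functions are linearly independent. Indeed, given a nontrivial combination, take the last $t$ with a nonzero coefficient and evaluate at a point of $c_t\setminus\bigcup_{s<t}c_s$.

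**The Matching.**

*Proof of Theorem 2.2.* The $f_t$ are independent and $f\mapsto\hat f|_Z$ is injective. Hence the matrix
$$M_{t,z}=\hat f_t(z)=\prod_{i=1}^n\langle v_{c_t(i)},N_{z_i}\rangle\qquad(t\le m,\ z\in Z)$$
has rank $m$. Take a nonzero $m\times m$ minor and a nonzero term in its expansion. This gives distinct $z^1,\dots,z^m\in Z$ with $M_{t,z^t}\ne0$ for all $t$. Now apply (4) to each factor. ∎

*Proof of Theorem 2.1.* Each matched vector $z^t$ has all coordinates at least $b-1$. Since it is admissible, at most $d$ of them are at least $\ell$. Exactly $\binom ni(k-\ell)^i(\ell-b+1)^{n-i}$ vectors in $\{b-1,\dots,k-1\}^n$ have precisely $i$ coordinates that are at least $\ell$. Sum over $i\le d$. ∎

*Proof of Corollary 2.3.* Permute the labels in each coordinate so that $\mu_i(0)\ge\dots\ge\mu_i(k-1)$. This preserves shattering. Theorem 2.2, applied to the points of $\mathcal H$, gives an injection $h\mapsto z^h\in Z$ with $z^h\le h$ coordinatewise. Hence $\mu(\mathcal H)\le\mu(Z)$. For $z\sim\mu$, the set $\{i:z_i\ge\ell\}$ is distributed as $R$, and it is $\ell$-shattered whenever $z\in Z$. ∎

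*Derivation of (2).* Fix a direction $i$. In each line $e$ in this direction with $|e|>\ell$, fix $\ell$ points. Adjoining one further point of $e$, in all possible ways, gives $|e|-\ell$ boxes. Taken over all these lines, the boxes form an irredundant sequence, and their $i$-th lists have size $\ell+1$. So there are at most $|\{z\in Z:z_i\ge\ell\}|$ of them. The sum over $i$ is at most $d|Z|=d|\mathcal H|$. This double count over a basis is Pabbaraju's [Pab26]. ∎

### 2.2 Discussion and Open Problems

**Two-families theorems.** When $d=n$ the dimension plays no role, and Theorem 2.1 reads $m\le(k-b+1)^n$. This case follows from Alon's multipartite two-families theorem [Alo85]. Assigning a vector of full support to each box is also a familiar device in weak saturation; see [BBMR12]. Our contribution is to choose these vectors so that their vanishing moments combine with the constraint imposed by the DS dimension. The combinatorial proof requested in [HMMS26] is not supplied by this argument.

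**Shifting.** For binary classes, down-shifting [Alo83, Fra83] gives a decreasing injection into a down-closed family of shattered sets. Over larger alphabets, shifting can increase the DS dimension [BCDMY22]. Theorem 2.2 shows that a decreasing injection into the admissible vectors exists nonetheless. Can $Z$ always be chosen down-closed?

**Maximum list classes.** It would be interesting to describe the sequences that attain equality in Theorem 2.1 when $b>1$.

## 3 Implications for List Learning

Let $\mathcal C$ be a nonempty class of functions $c:\mathcal X\to\binom{[k]}{\ell}$, and put $\kappa=k-\ell\ge1$. As in [HMW24], lists have size exactly $\ell$. Some condition of this kind is necessary: the class of all binary single-label functions has $2$-DS dimension zero.

For a sequence $x=(x_1,\dots,x_n)$, let $\mathcal C|_x$ be the class of boxes $c(x_1)\times\dots\times c(x_n)$. Say that $x$ is shattered if the union of these boxes contains an $(\ell+1)$-pseudo-cube.

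A list predictor can be correct on several examples with the same instance, so it matters whether repetitions are allowed. We treat both conventions. Let $d$ be the largest length of a shattered sequence of distinct instances, and let $d^*\ge d$ be the largest length of any shattered sequence. Write
$$\Phi(n,d)=\sum_{i\le d}\binom ni\kappa^i.$$

### 3.1 The Growth Function

The *loss vector* of $c$ on the examples $(x_i,y_i)_{i\le n}$ is $(\mathbf 1\{y_i\notin c(x_i)\})_{i\le n}$.

**Theorem 3.1 (Growth of list classes).** On any $n$ examples, $\mathcal C$ has at most $\Phi(n,d^*)$ loss vectors. If the instances are distinct, it has at most $\Phi(n,d)$.

Conversely, fix $D,\ell,k$ and let $n\to\infty$. There are classes with $d^*\le D$ that have $(1-o(1))\Phi(n,D)$ loss vectors on $n$ examples with distinct instances.

### 3.2 List Uniform Convergence

Let $m^{\rm UC}_{\mathcal C}(\varepsilon,\delta)$ be the least sample size such that, under every distribution, with probability at least $1-\delta$, all predictors in $\mathcal C$ have empirical loss within $\varepsilon$ of their population loss. The *graph dimension* $G$ is the largest number of examples on which all loss vectors occur. Under the usual measurability assumptions, for $G\ge1$ and $\varepsilon,\delta$ below an absolute constant,
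$$m^{\rm UC}_{\mathcal C}(\varepsilon,\delta)=\Theta\!\left(\frac{G+\log(1/\delta)}{\varepsilon^2}\right).\tag{5}$$
This is the classical VC bound applied to the loss class; see [VC71, Tal94] and the restatement in [HMMS26].

Hanneke, Moran and Waknine [HMW24] bounded $G$ by $\widetilde O(\ell^2D)$, where $D$ is the $\ell$-DS dimension. The bound in [HMMS26] is $O(\ell D\log(\ell Dk))$. We obtain the optimal bound under each convention.

**Theorem 3.2 (Optimal list uniform convergence).** We have
$$G=O\big(d^*\log(\kappa+1)\big)\qquad\text{and}\qquad G=O\big(d\min\{\ell,\kappa\}+d\log(\kappa+1)\big).$$
Both bounds are tight up to absolute constants, for all $k>\ell\ge1$ and every positive value of the dimension. By (5), so are the resulting bounds on $m^{\rm UC}_{\mathcal C}$.

Thus the factor $\ell$ disappears under the first convention. Under the second, $\ell$ and $\log k$ are added rather than multiplied. The logarithm of the dimension disappears under both.

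### 3.3 Overview of the Proofs

Predictors with distinct loss vectors form an irredundant sequence when they are sorted by their number of correct predictions. This gives Theorem 3.1 and the first bound on $G$.

For the second bound, an instance may carry many labels. When $\kappa\le\ell$, it suffices to count predictors that are correct on at most one example per instance. When $\kappa>\ell$, we use (2) to split the class into clusters of small diameter, and Theorem 2.1 to count the clusters.

The lower bounds come from single-label classes padded with dummy labels, and from the class of all list predictors.

### 3.4 Complete Proofs of Theorems 3.1 and 3.2

We first give the padding construction.

**Lemma 3.3.** Let $F_0\subseteq\{0,\dots,\kappa\}^s$ contain the zero vector and have $1$-DS dimension at most $1$. Let $F$ consist of all concatenations of $q$ vectors from $F_0$, at most $D$ of them nonzero. Let $\mathcal C$ consist of the predictors
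$$x\mapsto\{h(x)\}\cup\{\kappa+1,\dots,k-1\},\qquad h\in F.$$
Then $d^*\le D$. The loss vectors on the examples $(x,0)$ are the indicators of the supports of the members of $F$.

*Proof.* The last claim is immediate. Let $P$ be an $(\ell+1)$-pseudo-cube witnessing that a sequence $x$ is shattered. There are $\ell-1$ dummy labels, so every line of $P$ has two points whose varying coordinate is not a dummy. By changing one coordinate at a time, we reach a point with no dummy labels. The points with no dummy labels therefore form a $2$-pseudo-cube $P'\subseteq F|_x$.

Each coordinate of $P'$ can change alone, so the instances in $x$ are distinct. No two lie in the same block, since $F_0$ has dimension at most $1$. Finally, $P'$ has a point with no zero coordinate. So $x$ has length at most $D$. ∎

#### Proof of Theorem 3.1

Choose one predictor $c_t$ for each loss vector. Let $T_t=\{i:y_i\in c_t(x_i)\}$, and order the predictors by nondecreasing $|T_t|$. The box of $c_t$ has a point that equals $y_i$ for all $i\in T_t$. If this point lies in the box of $c_s$, then $T_t\subseteq T_s$, and so $s\ge t$. Hence the boxes are irredundant. The class $\mathcal C|_x$ has dimension at most $d^*$, and at most $d$ if the instances are distinct. Theorem 2.1 with $b=\ell$ gives the upper bounds.

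For the converse, let $s=2\kappa-1$ and index the unit vectors $e_i$ modulo $s$. Let $F_0$ consist of $0$, the vectors $e_i$, and the vectors $e_i+(j+1)e_{i+j}$ for $1\le j<\kappa$. Its $s\kappa$ nonzero members have distinct supports.

At each coordinate, a label greater than $1$ occurs in only one member, so it cannot occur in a two-dimensional $2$-pseudo-cube. Such a pseudo-cube would thus be $\{0,1\}^2$. This is impossible, because no member has two entries equal to $1$.

Apply Lemma 3.3 with $q=\lfloor n/s\rfloor$, and add $n-qs$ instances on which all predictors agree. The number of loss vectors is at least
$$\binom qD(s\kappa)^D=(1-o(1))\Phi(n,D).\qquad∎$$

#### Proof of Theorem 3.2

For $0<\theta\le1$ we have $\Phi(n,d)\le\theta^{-d}(1+\theta\kappa)^n$. The choices $\theta=1/(3\kappa)$ and $\theta=1/(4\kappa)$ give
$$\Phi(n,d)\le(3\kappa)^d\,2^{n/2},\qquad\Phi(n,d)\le(4\kappa)^d(5/4)^n.\tag{6}$$
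Fix $g$ examples on which all $2^g$ loss vectors occur. Let $x=(x_1,\dots,x_n)$ list their distinct instances, and let $a_i\ge1$ be the number of examples with instance $x_i$. Some predictor errs on all the examples, so $a_i\le\kappa$.

**Step 1: $g\le2d^*\log_2(3\kappa)$.** By Theorem 3.1 and (6), $2^g\le(3\kappa)^{d^*}2^{g/2}$. This proves the first bound of the theorem.

**Step 2: $g\le4d\kappa$.** Consider the sets $T$ that contain at most one example per instance. For each, choose a predictor that is correct exactly on $T$ among the $g$ examples. When ordered by $|T|$, their boxes in $\mathcal C|_x$ are irredundant, by the argument for Theorem 3.1. Hence
$$\prod_i(1+a_i)\le\Phi(n,d)\le(3\kappa)^d\prod_i(1+a_i)^{1/2}.$$
Concavity of the logarithm gives $1+a_i\ge(1+\kappa)^{a_i/\kappa}$. Therefore
$$(1+\kappa)^{g/\kappa}\le(3\kappa)^{2d}\le(1+\kappa)^{4d}.$$

**Step 3: $g\le3d\,(8\ell+\log_2(4\kappa))$.** Put $\mathcal C_1=\mathcal C|_x$. As long as $\mathcal C_t$ is nonempty, let $\mathcal H_t$ be the union of its boxes. It has dimension at most $d$, and each of its lines has at least $\ell$ points. Let $\lambda_i(y)$ be the size of its line through $y$ in direction $i$. By (2),
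$$\sum_{y\in\mathcal H_t}\sum_{i=1}^n\Big(1-\frac{\ell}{\lambda_i(y)}\Big)=\sum_{e}(|e|-\ell)\le d\,|\mathcal H_t|.$$
Choose $y^t\in\mathcal H_t$ whose inner sum is at most $d$. Let the cluster $K_t$ consist of the boxes in $\mathcal C_t$ that contain $y^t$. Pick $c_t\in K_t$, and set $\mathcal C_{t+1}=\mathcal C_t\setminus K_t$.

The point $y^t$ lies in $c_t$ and in no later $c_s$. The reversed sequence is thus irredundant, and there are at most $\Phi(n,d)$ clusters.

Let $c\in K_t$ and $\lambda=\lambda_i(y^t)$. Both $c(i)$ and $c_t(i)$ are $\ell$-subsets of the $\lambda$ labels on the line through $y^t$. Hence
$$|c(i)\,\triangle\,c_t(i)|\le2\min\{\ell,\lambda-\ell\}\le4\ell\Big(1-\frac\ell\lambda\Big).$$
Summing over $i$ shows that the loss vectors of $c$ and $c_t$ differ on at most $4\ell d$ of the $g$ examples. A cluster therefore has at most
$$\sum_{j\le4\ell d}\binom gj\le4^{4\ell d}(5/4)^g$$
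loss vectors. By (6) and $n\le g$,
$$2^g\le(4\kappa)^d\,2^{8\ell d}\,(25/16)^g.$$
The claim follows because $(32/25)^3>2$.

Step 2 for $\kappa\le\ell$ and Step 3 for $\kappa>\ell$ prove the second bound of the theorem.

**Step 4: tightness.** We use the Cantor class of [DSBS15]. Let $s=\lfloor\log_2(\kappa+1)\rfloor$. Assign distinct labels $a(T)\in\{1,\dots,\kappa\}$ to the nonempty subsets $T$ of $s$ coordinates. Let $F_0$ consist of $0$ and the vectors $a(T)\mathbf 1_T$. Each nonzero label occurs in at most one member, so the $1$-DS dimension is at most $1$. Lemma 3.3 with $q=D$ gives a class with $d\le d^*\le D$ and $G\ge Ds$.

Next, take all $\ell$-list predictors on $D$ instances, so that $d=D$. Fix a set $A$ of $\min\{\ell,\kappa\}$ labels. Every subset of $A$ extends to an $\ell$-list using labels outside $A$. Hence $G\ge D\min\{\ell,\kappa\}$.

The first class matches the first bound. The better of the two classes matches the second. ∎

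## References

- [Alo83] N. Alon. On the density of sets of vectors. *Discrete Math.* 46, 1983.
- [Alo85] N. Alon. An extremal problem for sets with applications to graph theory. *J. Combin. Theory A* 40, 1985.
- [BBMR12] J. Balogh, B. Bollobás, R. Morris, O. Riordan. Linear algebra and bootstrap percolation. *J. Combin. Theory A* 119, 2012.
- [BCDMY22] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022.
- [CP23] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC 2023.
- [DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.
- [DSBS15] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR* 16, 2015.
- [Fra83] P. Frankl. On the trace of finite sets. *J. Combin. Theory A* 34, 1983.
- [HMMS26] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952.
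- [HMW24] S. Hanneke, S. Moran, T. Waknine. List sample compression and uniform convergence. COLT 2024.
- [Pab26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- [Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.
- [Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.
- [She72] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41, 1972.
- [Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

## Appendix A. A Two-Families Extension

The new point supplied by each predictor can be replaced by a new sub-box.

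**Theorem A.1.** Let $1\le a\le b\le\ell\le k$, and let $\mathcal H\subseteq[k]^n$ have $\ell$-DS dimension $d$. For $t\le m$, let $A_t\subseteq c_t\subseteq\mathcal H$ be boxes with all sides of size $a$ and $b$, respectively. Suppose that $A_t\not\subseteq c_s$ whenever $s<t$. Then
$$m\le\sum_{i=0}^d\binom ni(K-L)^iL^{n-i},\qquad\text{where }K=\binom{k-b+a}a,\quad L=\binom{\ell-b+a}a.$$
The bound is tight.

The case $a=1$ is Theorem 2.1 for lists of size $b$. The case $d=n$ is Alon's theorem [Alo85] with the same parameters in all parts. Like Alon, we use exterior powers.

*Proof.* Let $\omega_0,\dots,\omega_{k-1}$ be the basis of $\mathbb R^k$ dual to $N_0,\dots,N_{k-1}$. The space $\Lambda=\bigwedge^a\mathbb R^k$ has the standard basis $(e_A)$ and the basis $(\omega_J)$, both indexed by $a$-subsets of $[k]$. Call $J$ *low* if $J\subseteq\{0,\dots,\ell-1\}$.

For a $b$-set $B$, let $W_B$ be the space of vectors supported in $B$ and orthogonal to all polynomials of degree less than $b-a$. It has dimension $a$. By $(\ast)$, restriction to any $a$-subset of $B$ is injective on $W_B$. So a generator $w_B$ of $\bigwedge^aW_B$ has a nonzero $e_A$-coefficient exactly when $A\subseteq B$. Moreover, $w_B$ involves only those $\omega_J$ with $J\subseteq\{b-a,\dots,k-1\}$. There are $K$ such sets $J$, and $L$ of them are low.

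The tensors $f_t=\bigotimes_iw_{c_t(i)}$ are independent, since their coefficients at the boxes $A_t$ form a triangular matrix with nonzero diagonal. It therefore suffices to show that every nonzero $f$ in their span has a nonzero $\omega$-coefficient at some $(J_1,\dots,J_n)$ with at most $d$ non-low entries.

Choose a nonzero coefficient with the fewest non-low entries, and let $S$ be their positions. Extract from $f$ the $\omega_{J_i}$-coefficient in each factor $i\notin S$. This leaves a nonzero $g\in\Lambda^{\otimes S}$. By minimality, $g$ has no low component in any factor. Let $P$ be the union of the boxes at which $g$ has a nonzero standard coefficient. Then $\emptyset\ne P\subseteq\mathcal H|_S$.

Fix one of these boxes and $i\in S$. Extracting its standard coefficients in all other factors leaves a nonzero $w\in\Lambda$ with no low component. Let $Y$ be the union of the sets $A$ for which $e_A$ occurs in $w$, so that $w\in\bigwedge^a\mathbb R^Y$.

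Suppose that $|Y|\le\ell$. By $(\ast)$, the projection $\pi$ that keeps only the components $\omega_0,\dots,\omega_{\ell-1}$ is injective on $\mathbb R^Y$. Then $(\bigwedge^a\pi)w\neq0$. This is the low component of $w$, a contradiction.

Hence $|Y|>\ell$. The line of $P$ in direction $i$ through any point of the chosen box contains all labels of $Y$. Thus $P$ is an $(\ell+1)$-pseudo-cube, and $|S|\le d$.

For tightness, take $\mathcal H=\mathcal E$. Let $A_t$ range over the boxes whose sides are $a$-subsets of $\{b-a,\dots,k-1\}$, at most $d$ of them non-low, and put $c_t(i)=A_t(i)\cup\{0,\dots,b-a-1\}$. Then $A_t\subseteq c_s$ only when $s=t$, and the number of pairs equals the bound. ∎
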